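# Consistent selection via the Lasso in approximating regression models: a proof by clipping

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Bunea's theorem that the Lasso consistently selects the sparsest approximation of a regression function from a large dictionary. The proof rests on one inequality: clipping a vector to a small box around the target lowers the Lasso criterion. Every minimizer therefore lies in the box, and every point of the box has the correct support. No optimality conditions, auxiliary estimator, matrix inverse, oracle inequality or uniqueness argument is needed. The proof covers all values of the constants for which the theorem is true.

## Contents

1. Introduction
   - 1.1. The target of selection
2. Selection by $\ell_1$ penalized least squares
   - 2.1. Main result: recovery of the target set
   - 2.2. Proof of Theorem 2.1

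Appendix

## 1. Introduction

In this paper we show that the selection theorem of Bunea [1, Theorem 2.1] follows from a single comparison between two values of the Lasso criterion. The setting is regression with random design. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ and write $f(x)=E(Y\mid X=x)$. We are also given a dictionary $f_1,\dots,f_M$, which may consist of covariates, preliminary estimators or basis functions, and whose size may exceed $n$. The function $f$ need not lie in its span. The problem is to identify the few elements that are needed to approximate $f$.

Earlier arguments for results of this kind can be grouped by how they locate the estimate.

The first group constructs a candidate supported on the target set and then certifies it. This is the approach of Fuchs [6], Tropp [14], Meinshausen and Bühlmann [11], Zhao and Yu [16] and Wainwright [15], and it is known as the primal-dual witness method. It has four steps:

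1. Solve the problem restricted to the target set.
2. Bound the error of that solution, through its optimality conditions or an oracle inequality.
3. Check strict optimality conditions in the remaining coordinates.
4. Show that all other minimizers vanish there too.

Bunea [1, 2] excludes false selections in this way, relying in [1] on an oracle inequality from [3]. The method remains standard; see [12] for a recent use.

The second group bounds the error of an arbitrary minimizer. Lounici [9] obtains a sup-norm bound from the optimality conditions, a cone inequality and a restricted eigenvalue bound. Such a bound does not produce exact zeros, so selection is proved there for a thresholded estimate.

We instead take an arbitrary vector, clip its coordinates to a box around the target, and expand the criterion at the clipped point. The expansion is a square plus one term per coordinate, and each term is positive if its coordinate has moved. This replaces the four steps above, and it rules out omissions and false selections at once.

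The closest earlier argument is Tropp's [14], which expands the criterion at the restricted minimizer. Our point of expansion is explicit, so it requires no analysis of its own. Sup-norm neighborhoods of the target also appear in the study of iterative thresholding [7, 10] and of penalized likelihood equations [5]. The way we use mutual coherence is standard [4, 6, 14]. Comparing a minimizer with its own truncation is a classical device for proving maximum principles, associated with Stampacchia; see [8]. We do not know of an earlier application of it to selection by the Lasso.

### 1.1. The target of selection

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2$ under the law of $X$, and put $f_\lambda=\sum_{j}\lambda_jf_j$. Given a constant $C_f>0$ and a positive sequence $r=r_{n,M}\to0$, define

$$
\Lambda=\{\lambda\in\mathbb R^M:\ \|f_\lambda-f\|^2\le C_fr^2\}. \tag{1.1}
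$$

As in [1], we suppose that $\Lambda$ is nonempty. Let $k^*$ be the least number of nonzero coordinates of a vector in $\Lambda$. Let $\lambda^*$ minimize $\|f_\lambda-f\|$ among vectors with $k^*$ nonzero coordinates, and write $f^*=f_{\lambda^*}$. The target is the support $I^*$ of $\lambda^*$.

We need only two consequences of this definition:

$$
\|f-f^*\|\le\sqrt{C_f}\,r,\qquad \langle f-f^*,f_j\rangle=0\quad\text{for } j\in I^*. \tag{1.2}
$$

The second holds because a small change in a nonzero coordinate of $\lambda^*$ preserves the support, and so cannot reduce the error.

The target coefficients must be detectable at the scale $r$.

**Condition (C).** For a constant $B>0$, we have $|\lambda_j^*|>Br$ for all $j\in I^*$.

The law of $(X,Y)$, the dictionary, $M$ and $k^*$ may all vary with $n$. Quantities called constants do not.

Section 2 defines the estimate. The theorem is stated in Section 2.1 and proved in Section 2.2. The Appendix contains an elementary tail bound and an example, not used in the proof, showing that the range of the constants cannot be enlarged.

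## 2. Selection by $\ell_1$ penalized least squares

Write $\langle g,h\rangle_n=n^{-1}\sum_i g(X_i)h(X_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$. Within these expressions, $Y$ takes the value $Y_i$ at the $i$th observation. The Lasso [13], with the data dependent weights of [1, 3], is any minimizer $\hat\lambda$ of

$$
Q(\lambda)=\|Y-f_\lambda\|_n^2+2\sum_{j=1}^M\omega_j|\lambda_j|,\qquad \omega_j=r\|f_j\|_n. \tag{2.3}
$$

The selected set $\hat I$ is the support of $\hat\lambda$.

### 2.1. Main result: recovery of the target set

We make one assumption on the errors $W_i=Y_i-f(X_i)$ and two on the dictionary.

**Assumption (A1).** For a constant $b$ and all $i$, we have $E\{\exp|W_i|\mid X_1,\dots,X_n\}\le b$.

**Assumption (A2).** For positive constants $L,c_0,L^*$ and all $j$,

$$
\|f_j\|_\infty\le L,\qquad \|f_j\|\ge c_0,\qquad \|f-f^*\|_\infty\le L^*.
$$

**Assumption (A3).** For a constant $C>0$, all $i\in I^*$ and all $j\ne i$,

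$$
\frac{|\langle f_i,f_j\rangle|}{\|f_i\|\,\|f_j\|}\le\frac{C}{k^*}.
$$

**Remark 2.1.** These assumptions are taken from [1]. We do not need parts (c) and (d) of its Assumption (A2), its full rank condition on the design matrix, or its restriction $M\le n^\gamma$.

**Theorem 2.1.** *Let (A1)–(A3) and (C) hold, with*

$$
C<1,\qquad \sqrt{C_f}+\frac{C}{1-C}<1,\qquad Bc_0>\frac1{1-C}. \tag{2.4}
$$

*There is a number $A$, depending only on the constants, such that if $r\ge A\sqrt{\log(Mn)/n}$ and $k^*r\to0$, then*

$$
P(\hat I=I^*)\to1 .
$$

*More precisely, for all large $n$, with probability at least $1-4/n^2$, every minimizer of $Q$ has the same support and signs as $\lambda^*$.*

**Remark 2.2.** This is Theorem 2.1 of [1], where the limit is misprinted as $0$, with the requirements on the constants made explicit. In [1] they appear outside the statement:

- Remark 2.2 takes $C=1/45$, and Remark 2.4 gives the lower bound on $r$.
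- The proof of Lemma 3.6 requires $C_f<c_0^2/(64L^2)$, and hence $C_f<1/64$.
- Remark 3.1 takes for $B$ an unspecified constant from the oracle inequality of [3].

For these $C$ and $C_f$, condition (2.4) reduces to $Bc_0>45/44$. Nothing is lost by imposing (2.4): Proposition 3.2 shows that the theorem is false for every choice of constants that violates it.

### 2.2. Proof of Theorem 2.1

Replacing $f_j$ by $f_j/\|f_j\|$ and $\lambda_j$ by $\|f_j\|\lambda_j$ changes neither the criterion nor any support, sign or correlation. We may therefore assume that

$$
\|f_j\|=1,\qquad \|f_j\|_\infty\le \bar L:=L/c_0,\qquad |\lambda_j^*|>Bc_0r\quad (j\in I^*).
$$

By (2.4), we can fix $\tau$ slightly larger than $1/(1-C)$, and then $\varepsilon>0$, so that

$$
\tau\le Bc_0,\qquad 1+C\tau+4\varepsilon\le\tau,\qquad \sqrt{C_f}+C\tau+4\varepsilon\le1. \tag{2.5}
$$

For example, $\tau=2$ and $\varepsilon=1/5$ work when $C=1/45$, $C_f\le1/64$ and $Bc_0\ge2$. From now on, $n$ is so large that $r\le1$ and $\tau k^*r\le1$.

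Define the box

$$
K=\{\lambda:\ |\lambda_j-\lambda_j^*|\le\tau r\ \text{ for } j\in I^*,\quad \lambda_j=0\ \text{ for } j\notin I^*\}.
$$

Since $\tau\le Bc_0$, every point of $K$ has the support and signs of $\lambda^*$. Let $\mathcal E$ be the event that, for all $1\le i,j\le M$,

$$
|\langle f_i,f_j\rangle_n-\langle f_i,f_j\rangle|\le\varepsilon r,\qquad
|\langle Y-f^*,f_j\rangle_n-\langle f-f^*,f_j\rangle|\le\varepsilon r .
$$

The theorem follows from the next two propositions. The first places every minimizer in $K$ on $\mathcal E$, and the second bounds $P(\mathcal E^c)$.

**Proposition 2.2.** *For $\lambda\in\mathbb R^M$, let $\bar\lambda\in K$ be obtained by moving each coordinate of $\lambda$ to the nearest value allowed in $K$. On $\mathcal E$, for every $\lambda$,*

$$
Q(\lambda)\ge Q(\bar\lambda)+2\varepsilon r\sum_{j=1}^M|\lambda_j-\bar\lambda_j| .
$$

*In particular, $Q$ attains its minimum in the compact set $K$ and nowhere else.*

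*Proof.* Put $w=\lambda-\bar\lambda$, $v=\bar\lambda-\lambda^*$ and $R_j=\langle Y-f_{\bar\lambda},f_j\rangle_n$. Expanding the square gives

$$
Q(\lambda)-Q(\bar\lambda)=\|f_w\|_n^2+2\sum_{j=1}^MT_j,\qquad
T_j=\omega_j(|\lambda_j|-|\bar\lambda_j|)-w_jR_j .
$$

It suffices to show that $T_j\ge\varepsilon r|w_j|$ for each $j$.

We have $R_j=\langle Y-f^*,f_j\rangle_n-\sum_{i\in I^*}v_i\langle f_i,f_j\rangle_n$, since $v$ vanishes outside $I^*$. Also $|v_i|\le\tau r$. Hence (A3) and the definition of $\mathcal E$ give

$$
R_j=\langle f-f^*,f_j\rangle-v_j+e_j,\qquad
|e_j|\le\varepsilon r+\tau r\,(C+k^*\varepsilon r)\le(C\tau+2\varepsilon)r. \tag{2.6}
$$

Moreover $|\omega_j-r|\le r\,\big|\|f_j\|_n^2-1\big|\le\varepsilon r$.

If $j\notin I^*$, then $\bar\lambda_j=v_j=0$. By (1.2) and the Cauchy–Schwarz inequality, $|\langle f-f^*,f_j\rangle|\le\sqrt{C_f}\,r$. So

$$
T_j\ge(\omega_j-|R_j|)\,|w_j|\ge\big(1-\sqrt{C_f}-C\tau-3\varepsilon\big)r|w_j| .
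$$

If $j\in I^*$, then $\langle f-f^*,f_j\rangle=0$ by (1.2). A coordinate that moves stops at the endpoint on its own side of $\lambda_j^*$, so $w_jv_j=\tau r|w_j|$. Since $|\lambda_j|-|\bar\lambda_j|\ge-|w_j|$,

$$
T_j\ge(\tau r-\omega_j-|e_j|)\,|w_j|\ge(\tau-1-C\tau-3\varepsilon)r|w_j| .
$$

By (2.5), both bounds are at least $\varepsilon r|w_j|$. □

**Proposition 2.3.** *Let $D=\bar L(\bar L+L^*)$ and $A=5D\sqrt b/\varepsilon$. If $r\ge A\sqrt{\log(Mn)/n}$, then $P(\mathcal E^c)\le4/n^2$.*

*Proof.* Let $W=Y-f(X)$, so that $E(W\mid X)=0$. The event $\mathcal E$ says that at most $2M^2$ sample means are within $\varepsilon r$ of their expectations. The variables being averaged are $f_i(X)f_j(X)$ and $\{W+f(X)-f^*(X)\}f_j(X)$. Since $\bar L\ge1$, each such variable $\zeta$ satisfies $|\zeta|\le D(1+|W|)$. Thus $E\exp|\zeta/D|\le3b$ by (A1). Lemma 3.1, with $x=\varepsilon r/D\le1$, and the union bound give

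$$
P(\mathcal E^c)\le4M^2\exp\Big(-\frac{n\varepsilon^2r^2}{12\,bD^2}\Big)\le\frac{4M^2}{(Mn)^2}=\frac4{n^2}.\qquad\square
$$

This proves Theorem 2.1.

## Appendix

The tail bound used above is a standard form of Bernstein's inequality.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, where $Ee^{|\xi|}\le a$. For $0<x\le1$,*

$$
P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i-E\xi\Big|>x\Big)\le2e^{-nx^2/(4a)}.
$$

*Proof.* For $|s|\le1$, the exponential series gives $e^{s\xi}\le1+s\xi+s^2e^{|\xi|}$. Hence $Ee^{s\xi}\le\exp(sE\xi+as^2)$. By Markov's inequality, each of the two tails is at most $\exp\{n(as^2-sx)\}$ for $0<s\le1$. Take $s=x/(2a)$, which is allowed because $a\ge1$. □

The last result plays no part in the proof of Theorem 2.1. It justifies the claim in Remark 2.2 that (2.4) is necessary.

**Proposition 3.2.** *Suppose that the positive constants $C,C_f,B,c_0$ violate (2.4), and let $A\ge10$. There is a sequence of models with $r=A\sqrt{\log(Mn)/n}$ and $k^*r\to0$ that satisfies (A1)–(A3) and (C) for large $n$, with $b=e$, $L=c_0$ and $L^*=1$, and for which*

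$$
\limsup_{n\to\infty}P(\hat I=I^*)\le1/2 .
$$

*In these models $M\le n$ for large $n$, and $\|f\|_\infty\to0$.*

*Proof.* By rescaling the dictionary we may take $c_0=1$. Put $c=\min(C,1/2)$ and $\kappa=c/(1-c)\le1$. Let $k\sim n^{1/8}$ be odd and let $M=k+1$.

*The model.* With probability $c$, draw $X$ uniformly from the vectors in $\{-1,1\}^M$ with sum zero. Otherwise draw it uniformly from $\{-1,1\}^M$. Let $f_j(x)=x_j$. Then $\|f_j\|=\|f_j\|_n=1$, and $\langle f_i,f_j\rangle=-c/k$ for $i\ne j$. The Gram matrix $G$ has inverse

$$
G^{-1}=(1+c/k)^{-1}\big(\mathrm{Id}+(\kappa/k)\mathbf 1\mathbf 1'\big). \tag{3.7}
$$

Let $Y=f_\theta(X)+W$, where $W$ is an independent symmetric sign and $\theta=r(\beta,\dots,\beta,-\sigma)$. We choose $\beta$ and $\sigma$ as follows.

- (i) If $\sqrt{C_f}+\kappa\ge1$, take $\sigma=1-\kappa$ and $\beta=B+2+\sqrt{C_f}$.
- (ii) Otherwise $c=C$, and the failure of (2.4) means that $B\le1+\kappa$. Take $\sigma=0$ and $\beta=1+\kappa+1/k$.

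In both cases $0\le\sigma\le\sqrt{C_f}<\lim\beta$, $\beta>B$ and $\beta\ge1+\kappa$.

*The target.* The distance from $f_j$ to the span of the other dictionary elements is $\{(G^{-1})_{jj}\}^{-1/2}$, which tends to $1$. So, for large $n$, every vector in $\Lambda$ is nonzero in its first $k$ coordinates. Setting the last coordinate of $\theta$ to zero gives a vector in $\Lambda$. Therefore $I^*=\{1,\dots,k\}$.

The projection of $-f_M$ on the span of $f_1,\dots,f_k$ has all coefficients equal to $c/\{k-c(k-1)\}\in[0,1/k]$. Hence $\lambda^*_j\ge\beta r>Br$ on $I^*$, and $\|f-f^*\|_\infty\le2r$. Also $\|f\|_\infty=O(kr)\to0$. All the assumptions therefore hold.

*The estimate.* Put $z_j=\langle W,f_j\rangle_n$ and $S_j=\langle Y-f_{\hat\lambda},f_j\rangle_n$, and let $G_n$ be the empirical Gram matrix. Then $G_n(\theta-\hat\lambda)=S-z$. Minimality in each coordinate gives $|S_j|\le r$, with $S_j=r\operatorname{sgn}\hat\lambda_j$ when $\hat\lambda_j\neq0$.

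By Lemma 3.1, with probability tending to one, all entries of $z$ and $G_n-G$ are at most $r/2$ in absolute value. The rows of $G^{-1}$ have absolute sum at most $2$, and $kr\to0$. On that event it follows first that $\max_j|\theta_j-\hat\lambda_j|=O(r)$, and then that

$$
\theta-\hat\lambda=G^{-1}(S-z)+O(kr^2)
$$

in each coordinate. Both $kr^2$ and $r/k$ are $o(n^{-1/2})$. The variable $k^{-1}\sum_iz_i$ has mean zero and variance at most $M/(nk^2)=o(1/n)$. So (3.7) yields, uniformly in $j$,

$$
\hat\lambda_j=\theta_j-S_j-\frac\kappa k\sum_{i\le k}S_i+z_j+o_P(n^{-1/2}). \tag{3.8}
$$

If $\hat\lambda_j<0$ for some $j\le k$, then $S_j=-r$, and the right side of (3.8) is at least $3r/2-o_P(r)$. This event therefore has probability tending to zero. Outside it, $\hat I=I^*$ forces $S_1=\dots=S_k=r$, and (3.8) gives

$$
\begin{aligned}
0&=\hat\lambda_M=-r-S_M+z_M+o_P(n^{-1/2})\le z_M+o_P(n^{-1/2}) &&\text{in case (i)},\\
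0&<\hat\lambda_1=z_1+o_P(n^{-1/2}) &&\text{in case (ii)}.
\end{aligned}
$$

Each $z_j$ is a mean of $n$ independent symmetric signs. By the central limit theorem, either requirement has probability at most $1/2+o(1)$. □
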